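# Tabular Distributional Reinforcement Learning via Moment Matching Can Diverge

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the stability of MMDRL, the method of Nguyen, Gupta and Venkatesh (2021) that learns a return distribution by moving $N$ particles along the gradient of a maximum mean discrepancy (MMD). We show that its tabular version can diverge on-policy, in a problem with one non-terminal state and a deterministic return. For every finite Gaussian mixture kernel and every discount factor in $(0,1)$, there are one such problem and one Gaussian initialization law under which, for every $N\ge2$, at least two particles tend to infinity with probability at least $0.99$. This holds for all deterministic non-summable step sizes below an explicit bound. We then determine exactly which kernels are safe, among shift invariant kernels on the line whose force (the negative derivative) is smooth, bounded, repulsive and eventually monotone. If the force eventually loses a fixed fraction of its size under some fixed dilation, then for each $N\ge3$ all particles can diverge. Otherwise the iterates are bounded in every tabular problem with bounded rewards and bounded step sizes, in both evaluation and control. As a consequence, contraction of the Bellman operator in MMD is neither necessary nor sufficient for stability.

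## 1 Introduction

Distributional reinforcement learning (RL) estimates the law of the return through finitely many statistics. The categorical and quantile methods fix the form of these statistics in advance (Bellemare, Dabney and Munos 2017; Dabney et al. 2018), and their tabular versions converge (Rowland et al. 2018, 2024). Nguyen, Gupta and Venkatesh (2021) proposed to use unrestricted particles instead, trained by gradient steps on the MMD to a sampled Bellman target. With a mixture of Gaussian kernels, their method performed very well on Atari.

They also observed that the Bellman operator is not a contraction in Gaussian MMD, and asked what weaker property explains this success. Later work has described the contractive kernels in detail (Killingberg and Langseth 2023; Debes and Tuytelaars 2026). Those results concern the exact operator on distributions. For the particle algorithm, Wiltzer et al. (2024) point out that a convergence analysis is missing.

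We consider the most basic requirement on that algorithm, that its iterates stay bounded. The classical divergence examples in RL rely on function approximation (Baird 1995; Tsitsiklis and Van Roy 1997). For MMDRL, a table with one entry is enough. Our contributions are the following.

1. We characterize stability for a class of smooth kernels with bounded force (Definition 1). The criterion depends only on the tail of the force (Theorems 1 and 2).
2. For Gaussian mixtures, we show that more particles do not restore stability. One problem and one initialization law give divergence with high probability for every $N\ge2$ (Theorem 3 and Corollary 2).
3. We exhibit contractive kernels that are unstable and non-contractive kernels that are stable. In particular, adding any positive multiple of the multiquadric kernel to a Gaussian mixture makes the iterates bounded (Proposition 1).

**Outline.** Section 2 recalls the algorithm and earlier work. Section 3 explains the mechanism and states the results. Section 4 discusses their scope, and Appendix A contains the proofs.

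## 2 Background and Related Works

### Tabular MMDRL

Let $k(x,y)=\kappa(x-y)$ with $\kappa$ even, and call $\phi=-\kappa'$ the *force* of $k$. MMDRL stores a vector $\theta\in\mathbb R^N$ for each state-action pair. It estimates the return distribution by $\frac1N\sum_i\delta_{\theta_i}$ and the value by $\frac1N\sum_i\theta_i$.

After a transition with reward $r$, the algorithm forms targets $y_j=r+\gamma\theta'_j$. Here $\theta'$ is the vector of the next state-action pair, possibly read from an older copy of the table, and $\theta'=0$ at termination. A gradient step of size $\alpha_t$ on the biased estimate of $\mathrm{MMD}^2$ is

$$
\theta_i\leftarrow\theta_i+\eta_t\Big[\sum_{j=1}^N\phi(\theta_i-\theta_j)-\sum_{j=1}^N\phi(\theta_i-y_j)\Big],\qquad \eta_t=\frac{2\alpha_t}{N^2}. \tag{1}
$$

This is the update in Algorithm 2 of Nguyen et al. (2021). As they explain, the first sum is a repulsion between particles and the second is an attraction to the targets.

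### Contraction in MMD

Nguyen et al. (2021) prove contraction for the unrectified kernels $-|x-y|^\alpha$, and Killingberg and Langseth (2023) for the multiquadric kernel. Debes and Tuytelaars (2026) give a necessary and sufficient condition for contraction. They show that $\kappa(u)=-(1+u^2)^\beta$, $0<\beta\le1$, makes the Bellman operator a $\gamma^{2\beta}$-contraction in squared supremum MMD.

Wiltzer et al. (2024) use contraction to analyze categorical TD learning and a randomized particle form of dynamic programming, but not (1). For $\kappa(u)=-|u|$, the update (1) is essentially quantile regression (Lhéritier and Bondoux 2022).

### MMD descent with a fixed target

Without bootstrapping, (1) discretizes the MMD gradient flow of Arbel et al. (2019). Logarajah, Knoblauch and Sharrock (2026) show that, for the Gaussian kernel on the line and a compactly supported target, every local minimum over sufficiently many weighted particles is accurate. Bińkowski et al. (2018) note that the fast decay of Gaussian gradients can hinder training. The failure studied here needs a moving target, and it drives the estimate away from the truth.

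## 3 Stability of Moment Matching

### Kernels and forces

**Definition 1.** A kernel is *admissible* if its force $\phi$ is odd, bounded, positive on $(0,\infty)$, and monotone on $[u_0,\infty)$ for some $u_0>0$. An admissible kernel is

- *smooth* if $\phi\in C^1(\mathbb R)$, $\phi'(0)>0$, and $\phi'(u)\to0$ as $u\to\infty$;
- *fading* if $\limsup_{u\to\infty}\phi(\lambda u)/\phi(u)<1$ for some $\lambda>1$.

All of the following kernels are admissible.

| $\kappa(u)$ | Smooth | Fading |
|---|---|---|
| finite Gaussian mixture $\sum_m a_me^{-u^2/h_m}$, $a_m,h_m>0$ | yes | yes |
| $(1+u^2)^{-\beta}$, $\beta>0$ | yes | yes |
| $-(1+u^2)^{\beta}$, $0<\beta<1/2$ | yes | yes |
| $-\sqrt{1+u^2}$ | yes | no |
| $-\lvert u\rvert$, with $\phi(0)=0$ | no | no |

A fading force decreases to $0$ on $[u_0,\infty)$. Iterating the defining inequality shows that, for every $\gamma$ close enough to $1$,

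$$
\phi(u)\le\tfrac1{10}\,\phi\big((1-\gamma)u-1\big)\quad\text{for all large }u. \tag{F}
$$

For finite Gaussian mixtures, (F) holds for every $\gamma\in(0,1)$.

### Problem setting

The problem $\mathcal M(D,p)$ has one non-terminal state and one action. With probability $p$, the agent receives $-(1-\gamma)D$ and stays. Otherwise it receives $-D$, the episode ends, and a new episode begins. Every episode has return exactly $-D$.

Let $\xi_t$ be the indicator that transition $t$ is a self-loop, so the $\xi_t$ are i.i.d. Bernoulli$(p)$. In terms of the errors $x_i=\theta_i+D$, the update (1) is

$$
x_i^{t+1}=x_i^t+\eta_t\Big[\sum_j\phi(x_i^t-x_j^t)-\xi_t\sum_j\phi(x_i^t-\gamma\bar x_j^t)-(1-\xi_t)N\phi(x_i^t)\Big]. \tag{2}
$$

Here $\bar x^t$ is the target copy. We say that the delay is at most $B$ if $\bar x^t=x^{t'}$ for some $t'\in[t-B,t]$. The tabular algorithm of Nguyen et al. has no delay.

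For a smooth kernel, put $\Lambda=\sup|\phi'|$. In the divergence results the step sizes are deterministic and satisfy

$$
0<\eta_t\le\frac1{4N\Lambda},\qquad\sum_t\eta_t=\infty. \tag{S}
$$

Under (S), each step moves all particles by a common map whose derivative lies in $[\frac12,\frac32]$. Their order is therefore preserved, and we label them so that $x_1\ge\dots\ge x_N$.

**Intuition.** Call $x_1$ the *leader* and its target $\gamma x_1$ its *image*. Suppose the leader is far from $0$ and a second particle, the *follower*, sits at the image. The image is present only a fraction $p$ of the time. This is enough to hold the follower, because all other forces there are tiny.

The follower, however, repels the leader at every step. The leader thus feels a mean outward force of about $(1-p)\phi((1-\gamma)x_1)$. If the force fades, this exceeds the pull of the true return, which is of order $N\phi(x_1)$. So the leader moves outward, its image moves with it, and the image drags the follower along.

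### Theoretical Analysis

We address three questions.

1. **Boundedness property:** Which kernels keep the iterates bounded?
2. **Divergence property:** What happens for the remaining kernels?
3. **Number of particles:** Does a large $N$ prevent divergence?

#### Boundedness property

**Theorem 1.** *Let $k$ be admissible and not fading. For all $N\ge1$, $\gamma\in[0,1)$ and $M,\bar\eta>0$, there is $L<\infty$ with the following property. In every run of (1) whose rewards and initial particles lie in $[-M,M]$ and whose step sizes lie in $[0,\bar\eta]$, all particles remain in $[-L,L]$.*

*Proof.* See Appendix A.1. ∎

The bound holds on every sample path. It does not depend on the number of states, the order of updates, the choice of next actions, or the age of the target copies. In particular, it covers control.

#### Divergence property

**Theorem 2.** *Let $k$ be admissible, smooth and fading, let $\gamma\in(0,1)$ satisfy (F), and let $N\ge3$. Assume (S), $\eta_t\log t\to0$, and a bounded delay. Fix any distinct initial particles $\theta_1^0,\dots,\theta_N^0$.*

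*For almost every sequence $(\xi_t)$ there is $D_0$ such that, in $\mathcal M(D,\frac1{10})$ with any $D\ge D_0$, all $N$ particles tend to $+\infty$. Moreover, with $\tau_t=\sum_{s<t}\eta_s$, there is $c>0$ such that for all large $t$,*

$$
\frac{x_1^t}{\phi((1-\gamma)x_1^t-1)}\ge c\,\tau_t,\qquad x_N^t\ge\gamma x_1^t-2. \tag{3}
$$

*Proof.* See Appendix A.2. ∎

So the value estimate tends to $+\infty$ although every reward is negative, with probability tending to one as $D\to\infty$. For Gaussian mixtures, (3) gives growth at least of order $\sqrt{\log\tau_t}$. For $\phi(u)\asymp u^{-a}$, it gives growth at least of order $\tau_t^{1/(1+a)}$.

The assumptions cover the tabular configuration of Nguyen et al. (2021): $N=30$, $\alpha_t=t^{-0.2}$, bandwidths $\{8,10,12\}$, $\gamma=0.9$ and Gaussian initialization. There $4N\Lambda\eta_t<0.17$.

Call a smooth admissible kernel *stable* if (1) is almost surely bounded for every $N$, every discounted finite MDP with bounded rewards, every initialization, and all step sizes satisfying (S). Theorems 1 and 2 give the following.

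**Corollary 1.** *A smooth admissible kernel is stable if and only if it is not fading.*

#### Number of particles

The threshold $D_0$ in Theorem 2 depends on $N$ and is not explicit. For Gaussian mixtures, a mild condition on the top two particles already causes divergence. The next result also allows constant step sizes.

**Theorem 3.** *Let $k$ be a finite Gaussian mixture and let $\gamma,p\in(0,1)$. There are $C,\varepsilon>0$, depending only on $k,\gamma,p$, such that the following holds for every $N\ge2$, under (S) and with no delay. If*

$$
x_1^0\ge C\sqrt{\log N}\qquad\text{and}\qquad e^{-\varepsilon(x_1^0)^2}\le x_1^0-x_2^0\le(1-\gamma)x_1^0,
$$

*then $x_1^t\to\infty$ and $x_2^t\to\infty$ with probability at least $1-e^{-(x_1^0)^2/2}$.*

*Proof.* See Appendix A.3. ∎

On this event, every even moment of the learned distribution tends to infinity, and so does its Wasserstein distance to the truth.

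**Corollary 2.** *In the setting of Theorem 3, draw the $\theta_i^0$ i.i.d. from $\mathcal N(\mu,\sigma^2)$ with $\sigma>0$. Let $P(N,D)$ be the probability that at least two particles tend to $+\infty$ in $\mathcal M(D,p)$.*

1. *For all $\mu,\sigma$ there are $c,C'>0$, independent of $N$, such that $P(N,D)\ge1-e^{-cD^2}$ whenever $D\ge C'\sqrt{\log N}$.*
2. *There is $\sigma_0$ such that, for $\mu=0$ and $\sigma\ge\sigma_0$, we have $\inf_{D\ge0}P(N,D)\to1$ as $N\to\infty$.*
3. *For such $\mu,\sigma$ there is a single $D$ with $P(N,D)\ge0.99$ for all $N\ge2$.*

*Proof.* (1) With probability at least $1-2Ne^{-cD^2}-N^2\sigma^{-1}e^{-\varepsilon D^2/4}$, all $|\theta_i^0|\le(1-\gamma)D/4$ and all pairwise distances exceed $e^{-\varepsilon D^2/4}$. Then $x_1^0\ge D/2$ and Theorem 3 applies. Take $C'$ large and decrease $c$.

(2) The two largest $\theta_i^0$ are both $(1+o(1))\sigma\sqrt{2\log N}$ in probability. All pairwise distances exceed $N^{-3}$ with probability $1-O(1/N)$. Hence Theorem 3 applies for every $D\ge0$, with probability tending to one, once $\sigma\ge\max(C,\sqrt{3/\varepsilon})$.

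(3) Use part 2 for large $N$ and part 1 for the finitely many other values. ∎

Part 2 includes $D=0$, where all rewards vanish and the initialization is centered at the true return.

#### Relation to contraction

**Proposition 1.**

1. *For $0<\beta<1/2$, the kernel $\kappa(u)=-(1+u^2)^\beta$ makes the Bellman operator a contraction in supremum MMD, but it is not stable.*
2. *If $\kappa_G$ is a finite Gaussian mixture, then $\kappa_G(u)-\epsilon\sqrt{1+u^2}$ is stable for every $\epsilon>0$. For each $\gamma\in(0,1)$ and all small $\epsilon$, there is an MDP whose Bellman operator is not a contraction for this kernel.*

*Proof.* Part 1 combines Corollary 1 with the result of Debes and Tuytelaars quoted in Section 2.

In part 2, the kernel is smooth and admissible, and its force tends to $\epsilon$. It is therefore not fading, and Theorem 1 applies. Now consider a deterministic self-loop with zero reward, whose Bellman operator scales distributions by $\gamma$. A Gaussian integral gives, as $a\to\infty$,

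$$
\mathrm{MMD}^2\big(\mathcal N(0,a^2),\mathcal N(0,4a^2);\kappa_G\big)\sim\frac1a\Big(\frac34-\frac2{\sqrt{10}}\Big)\sum_ma_m\sqrt{h_m}.
$$

For a large fixed $a$, scaling by $\gamma$ strictly increases this quantity. The strict inequality persists for small $\epsilon$. ∎

**Practical consideration.** Part 2 is a safeguard that keeps the Gaussian mixture in the loss. It needs no projection and no knowledge of the range of returns.

## 4 Conclusion and Discussion

For smooth admissible kernels, the stability of tabular MMDRL is decided by the tail of the force. Gaussian mixtures fail the criterion, and so do some contractive kernels.

**The role of scale sensitivity.** Nguyen et al. (2021) asked whether scale sensitivity is needed, and what should replace contraction. For boundedness, Corollary 1 gives an answer. The force must be nearly constant on intervals $[g,\lambda g]$ with $g$ and $\lambda$ arbitrarily large. On those scales, the kernel must resemble the quantile regression kernel $-|x-y|$.

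**Scope of the results.** Theorem 1 gives boundedness, and makes no claim of convergence. Theorem 3 is uniform in $N$, but it shows only that two particles escape. The escape of all particles is proved for an offset $D$ that depends on $N$. For Gaussian kernels the growth rate we obtain is slow, so a finite run may appear to stall at a wrong value. We make no claim about neural networks trained with Adam.

**Open questions.** Our classification does not include unbounded forces, such as those of $-|x-y|^\alpha$ with $\alpha\ne1$. We also do not know whether a positive fraction of the particles can escape in one fixed problem as $N\to\infty$.

## Appendix A. Proofs

### A.1. Proof of Theorem 1

We use a version of $\max_i\theta_i$ that sees only the center of mass of an isolated top group. The idea comes from Graf's (1990) construction in many-body scattering. For $g>0$, define

$$
V(\theta)=\max_{\emptyset\ne I\subseteq\{1,\dots,N\}}\Big(\frac1{|I|}\sum_{i\in I}\theta_i+g|I|\Big).
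$$

**Lemma 1.** *Let $I$ attain the maximum, with size $n$ and mean $m$. Then $\theta_i\ge m-(n-1)g$ for $i\in I$, and $\theta_l\le m-(n+1)g$ for $l\notin I$.*

*Proof.* Adding $l$ to $I$ changes the objective by $(\theta_l-m)/(n+1)+g$. For $n\ge2$, removing $i$ changes it by $(m-\theta_i)/(n-1)-g$. Both changes are at most $0$. For $n=1$, the first claim is trivial. ∎

*Proof of Theorem 1.* Let $\lambda=(4N+4)/(1-\gamma)$. There are arbitrarily large $g$ with

$$
(N-1)\max_{[g,\lambda g]}\phi\le N\min_{[g,\lambda g]}\phi. \tag{4}
$$

Indeed, if $\phi$ is eventually nondecreasing, it has a finite positive limit. If it is eventually nonincreasing, then $\limsup_g\phi(\lambda g)/\phi(g)=1$ because $k$ is not fading.

Choose such a $g\ge\max(M,4N\bar\eta\sup\phi)$ and put $L=\lambda g/2$. A step moves each particle by at most $g/2$. We prove by induction that $V(\theta)\le L$ and $V(-\theta)\le L$ for every vector ever stored. This implies $|\theta_i|\le L$. It holds initially because $M+Ng\le L$.

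Suppose an update takes $\theta$ to $\theta^+$ with $V(\theta^+)>L$, and let $I$ be a maximizer for $\theta^+$. By Lemma 1, for $i\in I$ and $l\notin I$ we have $\theta_i^+-\theta_l^+\ge2g$ and $\theta_i^+>L-(2N-1)g$. The targets satisfy $|y_j|\le g+\gamma L\le L$. Hence, before the step,

$$
\theta_i-\theta_l\ge g,\qquad\theta_i-y_j\ge(1-\gamma)L-(2N+1)g=g.
$$

All these differences are at most $2L=\lambda g$. Forces within $I$ cancel because $\phi$ is odd. By (4),

$$
\sum_{i\in I}(\theta_i^+-\theta_i)\le\eta_t|I|\Big[(N-1)\max_{[g,\lambda g]}\phi-N\min_{[g,\lambda g]}\phi\Big]\le0.
$$

Thus $V(\theta^+)\le V(\theta)\le L$, a contradiction. The argument for $-\theta$ is symmetric. ∎

### A.2. Proof of Theorem 2

For large $D$, the particles first spread out under repulsion alone (Lemma 2). This brings them into a polyhedron on whose faces the mean dynamics point inward, apart from one face that bounds the leader (Lemma 3). We then show that the leader advances forever. Throughout, $p=1/10$ and $\phi$ is nonincreasing on $[u_0,\infty)$.

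**Lemma 2.** *Let $w_1^0>\dots>w_N^0$ and $w_i^{t+1}=w_i^t+\eta_t\sum_j\phi(w_i^t-w_j^t)$. Then $w_i^t-w_l^t\to\infty$ for all $i<l$.*

*Proof.* We use downward induction on $l-i$. Put $u_t=w_i^t-w_l^t>0$ and fix $b>0$. There is $c_b>0$ with $\phi(u)\ge c_bu$ on $[0,b]$.

Consider times at which $u_t\le b$. The particles $j\in[i,l]$ contribute at least $2\eta_t\phi(u_t)$ to $u_{t+1}-u_t$. By the induction hypothesis, the other particles, if any, are at a distance from $[w_l^t,w_i^t]$ that tends to infinity. Since $\phi'\to0$, they contribute $o(1)\eta_tu_t$.

So for large $t$, $u_t\le b$ implies $u_{t+1}\ge(1+c_b\eta_t)u_t$. As $\sum\eta_t=\infty$ and the increments tend to $0$, we get $\liminf u_t\ge b$. Finally, $b$ was arbitrary. ∎

The mean field of (2) is the bounded Lipschitz map

$$
v_i(x)=R_i-p\,\phi(x_i-\gamma x_1)-A_i,
$$

where $R_i=\sum_j\phi(x_i-x_j)$ and $A_i=p\sum_{j\ge2}\phi(x_i-\gamma x_j)+(1-p)N\phi(x_i)$.

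**Lemma 3.** *There are $c_0\in(0,1]$ and thresholds $b_{il}\ge u_0+2$ such that the following holds for all large $L$. Let $K$ be the polyhedron defined by $x_1\ge L$ and*

- *(K1) $x_N-\gamma x_1\ge-c_0$,*
- *(K2) $x_i-\gamma x_1\ge b_{iN}$ for $2\le i\le N-1$,*
- *(K3) $x_i-x_l\ge b_{il}$ for $1\le i<l\le N$.*

*Write each of (K1)–(K3) as $\ell(x)\ge0$ with $\ell$ affine. There is $a>0$ such that $\nabla\ell\cdot v(x)\ge a$ whenever $x\in K$ and $\ell(x)\le a$.*

*Proof.* **Constants.** For large $b_0$, the equation $\phi(c_0)=40N\phi(b_0)$ has a solution $c_0=O(\phi(b_0))$, because $\phi'(0)>0$. Since $\phi'\to0$, we then have $\phi(b_0+c_0)=(1-o(1))\phi(b_0)$. Fix $b_0\ge u_0+2$ with $c_0\le1$ and $\phi(b_0+c_0)\ge\phi(b_0)/2$.

For each $b\ge b_0$, choose $q(b)\ge b$ with $\phi(q(b))\le\phi(b)/(20N)$. List the pairs $(i,l)$ by decreasing $i$, and for equal $i$ by increasing $l$. Give the first pair $(N-1,N)$ the threshold $b_0$. If a pair has threshold $b$, give the next pair the threshold $(b+q(b)+1)/\gamma$. Whenever $b'$ comes after $b$,

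$$
b'-b\ge q(b),\qquad\gamma b'-1\ge q(b).
$$

Take $L$ so large that $\gamma L-1\ge q(b)$ and $(1-\gamma)L\ge b+b_0$ for every threshold $b$.

For $x\in K$, every $i$ and every $j\ge2$, we have $x_i-\gamma x_j\ge\gamma b_{12}-1$, $x_i\ge\gamma L-1$ and $x_1-x_j\ge b_{12}$. Therefore, for every threshold $b$ that precedes $b_{12}$,

$$
0\le A_i\le\phi(b)/20\quad\text{for all }i,\qquad\gamma v_1\le\phi(b)/20. \tag{5}
$$

This applies to $b=b_{iN}$ for every $i\ge2$, including $b_0$. We now check the points of $K$ at which a constraint is an equality.

**Face (K1).** All gaps are at least $b_0$, so by (5),

$$
v_N-\gamma v_1\ge-N\phi(b_0)+\tfrac1{10}\phi(c_0)-\tfrac1{10}\phi(b_0)\ge\phi(b_0).
$$

**Face (K2).** Let $x_i-\gamma x_1=b=b_{iN}$. Then $x_{i-1}-x_i\ge q(b)$, by (K3) if $i=2$ and by (K2) otherwise. So the particles above $x_i$ contribute at least $-\phi(b)/20$ to $R_i$. Those below contribute nonnegative terms.

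The gap $x_i-x_{i+1}$ lies in $[b_0,b]$ if $i\le N-2$, and in $[b_0,b_0+c_0]$ if $i=N-1$. In both cases particle $i+1$ contributes at least $\phi(b)/2$. With (5),

$$
v_i-\gamma v_1\ge\big(\tfrac12-\tfrac1{10}-\tfrac3{20}\big)\phi(b)=\phi(b)/4.
$$

**Face (K3).** Let $x_i-x_l=b=b_{il}$. The pairs $(i-1,l)$ and $(i,l+1)$, when they exist, come after $(i,l)$. Hence the gaps $x_{i-1}-x_i$ and $x_l-x_{l+1}$ are at least $q(b)$, and $R_i-R_l\ge\frac{19}{10}\phi(b)$.

If $l\le N-1$ or $i=1$, then $x_l-\gamma x_1\ge b_0$. By monotonicity, every target pulls $x_l$ down at least as strongly as it pulls $x_i$. So $v_i-v_l\ge R_i-R_l$.

If $l=N$ and $i\ge2$, then (K2) gives $x_i-\gamma x_1\ge b$ and $x_N\ge\gamma x_1$. So $v_N\le R_N$ and $v_i\ge R_i-\frac3{20}\phi(b)$. In both cases $v_i-v_l\ge\phi(b)$.

**Neighborhoods of faces.** Hoffman's (1952) bound says that the distance from a point to a nonempty polyhedron is at most a constant times the largest violation of its inequalities. Thus, if the face $K\cap\{\ell=0\}$ is nonempty, each $x\in K$ is within $O(\ell(x))$ of it. The claim for $\ell$ follows because $v$ is Lipschitz. If the face is empty, $\ell$ attains a positive minimum on $K$, and the claim is vacuous for small $a$. ∎

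The next lemma is the usual noise condition of the ODE method (Benaïm 1999).

**Lemma 4.** *Let $\nu_m$ be the supremum of $|\sum_{s=m}^{n-1}\eta_s(\xi_s-p)|$ over all $n\ge m$ with $\sum_{s=m}^{n-1}\eta_s\le1$. Then $\nu_m\to0$ almost surely.*

*Proof.* Hoeffding's maximal inequality gives $\Pr(\nu_m>\epsilon)\le2\exp(-2\epsilon^2/\sup_{s\ge m}\eta_s)$. This is summable because $\eta_s\log s\to0$. Apply the Borel–Cantelli lemma. ∎

*Proof of Theorem 2.* Fix a sequence $(\xi_t)$ with $\nu_m\to0$. Take $L$ in Lemma 3 so large that, for $u\ge L-1$, (F) holds and $(1-\gamma)u-1\ge u_0$. Define

$$
\psi(u)=\phi((1-\gamma)u-1),\qquad H(u)=\int_L^u\frac{ds}{\psi(s)}.
$$

On $[L-1,\infty)$, the function $H$ is increasing, convex and unbounded.

**Windows.** Let $\delta\le1/8$. Choose $t_0\ge B$ such that $\nu_s\le\delta^2$ and $(B+1)\eta_s\le\delta$ for all $s\ge t_0-B$. Choose $t_0<t_1<\cdots$ so that $\Delta_n=\sum_{t_n\le s<t_{n+1}}\eta_s$ lies in $[\delta,2\delta]$.

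For $t_n\le t\le t_{n+1}$, both $x^t$ and $\bar x^t$ are within $O(\delta)$ of $x^{t_n}$. Since $\phi$ is bounded and Lipschitz,

$$
x^{t_{n+1}}=x^{t_n}+\Delta_nv(x^{t_n})+O(\delta^2).
$$

The implied constants depend only on $N$ and $\phi$. Fix $\delta$ small enough that the $O(\delta)$ distances are at most $1/4$ in each coordinate, and that $x^{t_n}\in K$ implies (K1)–(K3) for $x^{t_{n+1}}$. The second requirement can be met by Lemma 3. If $\ell(x^{t_n})\le a$, the new value of $\ell$ is at least $a\delta-O(\delta^2)$. Otherwise it is at least $a-O(\delta)$.

**Entering $K$.** Start the recursion of Lemma 2 at $w^0=\theta^0$. Enlarge $t_0$ so that every gap of $w^{t_0}$ exceeds every threshold. Up to time $t_0$, each target in (2) is at distance at least $(1-\gamma)D-O(1)$ from each particle. Hence $x_i^{t_0}-D\to w_i^{t_0}$ as $D\to\infty$. For all large $D$, we therefore have $x^{t_0}\in K$ and $H(x_1^{t_0})\ge N$.

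**Progress of the leader.** Suppose $x^{t_0},\dots,x^{t_n}\in K$. Let $t_0\le t<t_{n+1}$ and $d=(1-\gamma)x_1^t$. By (K2) and (K3), $u_0\le x_1^t-x_j^t\le d-1$ for $2\le j\le N-1$. Also $x_1^t-\gamma\bar x_j^t\ge d-1$ for all $j$. Using (F) and $N\ge3$,

$$
x_1^{t+1}-x_1^t\ge\eta_t\psi(x_1^t)\Big[N-2-N\xi_t-\frac N{10}\Big]\ge N\eta_t\psi(x_1^t)\Big(\frac7{30}-\xi_t\Big).
$$

Convexity gives $H(x_1^{t+1})-H(x_1^t)\ge N\eta_t(\frac7{30}-\xi_t)$.

Let $\tau=\tau_t-\tau_{t_0}$. Split $[t_0,t)$ into at most $2\tau+1$ blocks, each of total step size at most $1$. Since $\nu_s\le1/60$, we get $\sum_{s=t_0}^{t-1}\eta_s\xi_s\le\frac4{30}\tau+1$. Summing the increments of $H$ yields

$$
H(x_1^t)\ge H(x_1^{t_0})+N(\tau/10-1)\ge N\tau/10\qquad(t_0\le t\le t_{n+1}). \tag{6}
$$

In particular $x_1^{t_{n+1}}\ge L$, so $x^{t_{n+1}}\in K$. By induction, (6) holds for all $t\ge t_0$, and $x_1^t\to\infty$. The first bound in (3) follows from $H(u)\le u/\psi(u)$, and the second from (K1). ∎

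### A.3. Proof of Theorem 3

Let $h_-$ and $h_+$ be the smallest and largest bandwidths. Comparing the mixture term by term gives, for $0<u\le u'$,

$$
\frac{u'}u\,e^{-(u'^2-u^2)/h_-}\le\frac{\phi(u')}{\phi(u)}\le\frac{u'}u\,e^{-(u'^2-u^2)/h_+}. \tag{7}
$$

Put $s=(1-p)/6$ and $\varepsilon=\gamma^2(1-\gamma)^2/(8h_+)$. Choose $\rho\in(0,1]$ with $e^{-3\rho/h_-}\ge1-s$. For a configuration $x$, define

$$
L=x_1,\qquad d=(1-\gamma)L,\qquad g=x_1-x_2,\qquad Z=L\,(\gamma x_1-x_2)_+,
$$

$$
\Gamma=\log g+\varepsilon L^2,\qquad\Psi=\min\{L^2,\;L^2+\omega\Gamma\}.
$$

The constant $\omega\in(0,1]$ is chosen in Lemma 5. The quantity $\Psi$ measures the leader's progress, with a penalty when the top two particles nearly coincide. The quantity $Z$ measures how far the follower lags behind the image.

Let $L_0=C_0\sqrt{\log N}$. Call $x$ *good* if $x_1>0$, $\Psi\ge L_0^2$ and $Z\le\rho$. A good configuration has $L\ge L_0$.

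Below, the positive constants $c,C$ depend only on $k,\gamma,p$ and may change between occurrences. The constant $C_0$ is chosen last and is large. Then $L$ is large and $N\le e^{L^2/C_0^2}$, so factors of $N$ and powers of $L$ are absorbed into terms $e^{-cL^2}$.

A superscript $+$ denotes the value after one step, and $\Delta$ denotes the increment. Expectations are over the current $\xi$. By (S), we have $\eta\le C$, $g^+/g\in[\frac12,\frac32]$, and each particle moves by at most $A=\sup\phi/(2\Lambda)$.

**Lemma 5.** *For a suitable $\omega$ there is $C_1$ such that $\mathbb E\,e^{-\Psi^+}\le e^{-\Psi}-\eta e^{-C_1\Psi}$ at every good configuration.*

*Proof.* Let $R=\sum_{j\ge2}\phi(x_1-x_j)$. Every target lies at least $d$ below the leader, so

$$
\Delta(L^2)\ge2L\,\Delta L\ge2\eta LR-\eta e^{-cL^2}. \tag{8}
$$

**Estimate for $\Gamma\ge-1$.** Suppose $j\ge2$ and $x_j\ge\gamma L/2$. Put $u=L-x_j$ and $u'=L-\gamma x_j$. Then $u\ge g\ge e^{-1-\varepsilon L^2}$, $u\le u'\le L$, and $u'^2-u^2\ge(u'-u)^2\ge2\varepsilon h_+L^2$. By (7),

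$$
\phi(u')/\phi(u)\le Le^{1-\varepsilon L^2}\le s.
$$

The remaining targets other than $\gamma x_1$, including the terminal targets, are at distance at least $(1-\gamma/2)L$ from the leader. By (7) and monotonicity, their total attraction is at most $s\phi(d)$. Hence

$$
\Delta L\ge\eta\big[(1-s)R-(\xi+s)\phi(d)\big].
$$

Next we show that $\phi(g)\ge(1-s)\phi(d)$. Since $Z\le\rho$, we have $g\le d+\rho/L$. There are three cases.

- If $g\ge d$, then $g^2-d^2\le3\rho$ and the lower bound in (7) applies.
- If $u_0\le g\le d$, monotonicity applies.
- If $g<u_0$, then (7) gives $\phi(d)/\phi(g)\le Le^{1+\varepsilon L^2-(d^2-u_0^2)/h_+}\le1$, because $d^2/h_+\ge8\varepsilon L^2$.

As $R\ge\phi(g)$, we obtain

$$
\Delta(L^2)\ge Y:=w\,(1-3s-\xi),\qquad w=2\eta L\phi(d). \tag{9}
$$

Here $|Y|\le w\le\eta e^{-cL^2}$ and $\mathbb EY=(1-p)w/2$.

**Estimate for $\Gamma\le1$.** Now $g\le e^{1-\varepsilon L^2}$. Write $g^+=g(1+\eta J)$. With $y_j$ denoting the targets in the coordinates $x$,

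$$
gJ=2\phi(g)+\sum_{j\ge3}\big[\phi(x_1-x_j)-\phi(x_2-x_j)\big]+\sum_j\big[\phi(x_2-y_j)-\phi(x_1-y_j)\big].
$$

The first term is at least $cg$. The last sum is nonnegative because $x_2-y_j\ge d-g\ge u_0$.

In the middle sum, if $x_1-x_j\le L$, then (7) gives $\phi(x_2-x_j)\le(1+CgL)\phi(x_1-x_j)$. If $x_1-x_j>L$, the summand is at least $-ge^{-cL^2}$ by the decay of $\phi'$. Thus $J\ge c-CLR$.

Since $\log(1+z)\ge\min(z/2,2z)$ for $|z|\le1/2$, there are constants $c',C'>0$ with $\Delta\log g\ge\eta(c'-C'LR)$. Set $\omega=\min(1,1/C',1/\varepsilon)$. Combining this with (8) gives

$$
\Delta(L^2+\omega\Gamma)=(1+\omega\varepsilon)\Delta(L^2)+\omega\,\Delta\log g\ge c\eta. \tag{10}
$$

**Combining the estimates.** If $\Gamma<-1$, then (8) gives $(L^2)^+\ge\Psi+\omega/2$. Together with (10), this gives $\Delta\Psi\ge c\eta$, which proves the claim in this case.

If $\Gamma\ge-1$, we show that both arguments of the minimum defining $\Psi^+$ are at least $\Psi+Y$. For the first argument, this is (9). For the second, it follows from (10) when $\Gamma\le1$. When $\Gamma>1$, (8) and $g^+\ge g/2$ give

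$$
(L^2+\omega\Gamma)^+\ge\Psi+\omega(1-\log2)-e^{-cL^2}\ge\Psi+Y.
$$

So $\Delta\Psi\ge Y$, and $\mathbb Ee^{-Y}\le1-\mathbb EY+w^2\le1-(1-p)w/4$. Finally, $L^2\le\Psi+1$ in this case, so $w\ge\eta e^{-C\Psi}$. ∎

**Lemma 6.** *There is $c_1>0$ such that, for every integer $m\ge1$ and every good configuration, $\mathbb E(Z^+)^m\le Z^m+C(m)\,\eta\,e^{-mc_1\Psi}$.*

*Proof.* Let $\zeta=\gamma x_1-x_2$, so that $\zeta\le1$. If $\zeta\le-2A$, then $Z^+=0$ and there is nothing to prove.

Otherwise $g\ge d-2A$, so $|\Delta L|\le\eta e^{-cL^2}$. Consider the forces on $x_2$. Lower particles push it upward. The leader pushes it down by $\phi(g)\le e^{-cL^2}$. The targets other than $\gamma x_1$ are at distance at least $(1-\gamma)x_2\ge cL$. The image contributes $\xi\phi(\zeta)$. Thus

$$
\zeta^+\le\zeta-\eta\xi\phi(\zeta)+\eta e^{-cL^2}.
$$

For $\zeta\le0$, we have $\zeta-\eta\xi\phi(\zeta)\le0$ because $\eta\Lambda\le1$. For $\zeta\in[0,1]$, we have $\phi(\zeta)\ge c_2\zeta$ with a constant $0<c_2\le\Lambda$. Take positive parts and multiply by $L^+$. For some $c_1>0$ this gives

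$$
Z^+\le(1-c_2\eta\xi)Z+\eta f,\qquad f=e^{-c_1L^2}.
$$

By the mean value theorem,

$$
\mathbb E(Z^+)^m-Z^m\le\eta\big[-pc_2Z^m+mf(Z+Cf)^{m-1}\big].
$$

The bracket equals $f^m$ times a polynomial in $Z/f\ge0$ with negative leading coefficient. It is therefore at most $C(m)f^m$. The claim follows from $\Psi\le L^2$. ∎

*Proof of Theorem 3.* Fix an integer $m$ with $mc_1\ge2C_1$, and define $U=e^{-\Psi}+(Z/\rho)^m$. For large $C_0$, Lemmas 5 and 6 give, at every good configuration,

$$
\mathbb EU^+\le U-\tfrac12\eta e^{-C_1\Psi}. \tag{11}
$$

Take the constant in the theorem to be $C=\sqrt2\,C_0$. The hypotheses give $\Gamma_0\ge0$ and $Z_0=0$, so $U_0=e^{-(x_1^0)^2}$.

Let $T$ be the first time that $U_t\ge e^{-L_0^2}$. Before $T$, we have $\Psi>L_0^2$ and $|x_1|>L_0>A$. So $x_1$ stays positive up to time $T$, and every configuration before $T$ is good. By (11), $U_{t\wedge T}$ is a nonnegative supermartingale. The maximal inequality gives

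$$
\Pr(T<\infty)\le e^{L_0^2-(x_1^0)^2}\le e^{-(x_1^0)^2/2}.
$$

Summing (11) shows that $\sum_{t<T}\eta_te^{-C_1\Psi_t}<\infty$ almost surely. By Lemma 5, $e^{-\Psi_{t\wedge T}}$ is also a nonnegative supermartingale, so it converges almost surely. Since $\sum\eta_t=\infty$, its limit on $\{T=\infty\}$ must be $0$. On that event, $(x_1^t)^2\ge\Psi_t\to\infty$ with $x_1^t>0$, and $x_2^t\ge\gamma x_1^t-1\to\infty$. ∎
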